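# A Short Proof of Asymptotic Normality for Moment Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nekipelov, Novosad, and Ryan (2019) state that the estimate in a leaf of an honest moment tree is asymptotically normal. We give a self-contained proof for Lipschitz moment functions that rests on one grid and one exponential inequality. It uses no complexity assumption, symmetrization, chaining, or general Z-estimation theorem. The printed hypotheses of their theorem contradict one another, so we prove a version that has content. It lets the sample moment depend on outcomes, and it spells out five conditions that the original argument uses tacitly. These concern the mass of the leaf, the nuisance rate, the definition of the estimator, the uniformity of the linearization, and identification. Examples show that none of the five can be dropped.

**Keywords:** Moment Trees; Z-Estimators; Asymptotic Normality; Heterogeneous Parameters

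## 1 Introduction

A researcher who lets a tree choose her subgroups still wants to report an ordinary standard error in each of them. The moment trees of Nekipelov, Novosad, and Ryan (2019), henceforth NNR, are designed for this purpose. One sample partitions the covariate space into leaves, and a second sample estimates a moment model in each leaf.

Informally, the parameter in a leaf $L$ solves

$$E[A(X)\rho(W;\theta)\mid Z\in L]=0, \tag{1.1}$$

where $W=(Y,X)$ is an observation, $Z$ is a subvector of $X$, and $A$ is a weight matrix. The main result of NNR, their Theorem 1, says that when there are $K\to\infty$ groups, the leaf estimate is asymptotically normal at rate $\sqrt{n/K}$ with the usual sandwich variance. Their proof assumes a bound on a downsampled Rademacher complexity. It derives a uniform law by symmetrization and McDiarmid's inequality, and then appeals to Theorem 3.3.1 of van der Vaart and Wellner (1996).

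This paper makes two contributions. The first is a shorter proof. We keep NNR's Lipschitz condition and discard their complexity condition. The argument consists of two brief lemmas and a linearization, and it takes nothing from probability theory beyond Markov's inequality and Slutsky's lemma.

The second concerns the statement. Read literally, NNR's hypotheses force the limiting variance to be zero while also requiring it to be positive definite. The printed theorem is therefore true but empty, as Proposition 1 shows in three lines. Our Theorem 1 covers both NNR's sample moment, whose limit is degenerate, and the ordinary method-of-moments average, whose limit need not be. To obtain NNR's conclusion we make five conditions explicit:

- the leaf has mass asymptotic to $1/K$;
- the nuisance error is $o_p(\sqrt{K/n})$;
- the estimator is an accurate root, or a minimizer with an interior target;
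- the population moment can be linearized uniformly along the leaves;
- the target is identified.

The conclusion can fail when any one of them is removed. As in NNR's proof, we condition on the partition and take the leaf to lie inside one of their cells.

We describe the idea and its antecedents in Section 2 and give the proof in Section 3. Section 4 examines the hypotheses, and Section 5 offers closing remarks.

## 2 A High-Level Overview and an Example

Let $N$ be the expected number of observations in the leaf and $\theta^*$ the target. The sample moment need not be differentiable, so it cannot be expanded directly. Its expectation can be. The whole difficulty is to show that the sampling error changes little between $\theta^*$ and the estimate. Writing $D(\theta)$ for this change, we need

$$\sup_{\theta}\frac{\|D(\theta)\|}{\|\theta-\theta^*\|+N^{-1/2}}\xrightarrow{p}0. \tag{2.2}$$

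This resembles a statement on the scale of the central limit theorem, but for Lipschitz moments it is only a law of large numbers. At a fixed $\theta$, the ratio $D(\theta)/\|\theta-\theta^*\|$ is a centered average of bounded difference quotients. It exceeds a given tolerance with probability exponentially small in $N$. We can therefore afford a union bound over a grid of mesh $1/N$ on the entire parameter space. Rounding to that grid costs $O(1/N)$, far less than the $N^{-1/2}$ that (2.2) allows.

Our argument is closest to Lemma 3 of Huber (1967), where a condition of the form (2.2) is proved by elementary means. Huber works with Chebyshev's inequality, which can pay for only a slowly growing number of points. He therefore builds concentric shells around $\theta^*$, subdivides each at its own scale, and treats the innermost cube separately. His method also covers discontinuous scores, which ours does not. The textbook proof for Lipschitz moments (van der Vaart, 1998, Theorem 5.21) instead relies on a Donsker theorem, and hence on chaining. Both results concern a fixed distribution and take consistency as a hypothesis. Our proof works at a single scale, allows the leaf to change with $n$, and obtains consistency from the same bound.

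The ingredients are classical. The exponential bound is Bernstein's. Combining it with a grid goes back at least to Bahadur (1966) and is now routine (Wainwright, 2019). The comparison of a minimizer with the root of the linearized moment comes from Pakes and Pollard (1989). The last step of our proof is the standard one for Z-estimators. Our contribution is to show that, applied to difference quotients, these tools suffice for NNR's theorem.

Among recent papers, Tian and Royset (2026, Proposition 3.2) show that averages of Lipschitz functions need not converge in Lipschitz norm. Condition (2.2) asks for less, since it anchors one endpoint and allows additive slack. Bladt and Lemvig (2026) give elementary consistency proofs for honest regression trees. Athey, Tibshirani, and Wager (2019) prove asymptotic normality for a different, forest-weighted estimator.

### 2.1 Example: robust location

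The following model satisfies all the assumptions of Section 3. Let $Y=Z+u$, with $Z$ uniform on $(0,1)$ and $u$ an independent standard normal. Take $A=1$, $\Theta=[-1,1]$, and $\rho(W;\theta)=\psi(\theta-Y)$, where $\psi(v)=\max\{-1,\min\{v,1\}\}$. The sample moment averages $\rho$ over the cell $L=(0,1/K)$, the target is $0$, and there is no nuisance parameter.

The conditional moment is $\Psi(\theta-z)$, where $\Psi(v)=E\psi(v-u)$ is odd, strictly increasing, and has two bounded derivatives. Assumptions 1–4 follow, with $a_K=1/K$ and $J=P(|u|\le 1)$. Lindeberg's theorem gives Assumption 5 with $\Omega=E\psi(u)^2>0$. Theorem 1 applies whenever $n^{1/3}\ll K\ll n$.

## 3 Econometric Theory

We proceed in four steps. We state the assumptions and compare them with NNR's, prove (2.2), deduce the limit distribution, and record two extensions. Vector norms are Euclidean and matrix norms are operator norms.

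### 3.1 Setup: the leaf moment and its estimator

Let $W_1,\dots,W_n$ be i.i.d., let $\Theta\subset\mathbb R^p$ be compact, and put $m(x;\theta)=E[\rho(W;\theta)\mid X=x]\in\mathbb R^p$. Fix a group label $k$, with cells $\mathcal Z^{kK}$ for $K=1,2,\dots$. Let $K=K_n\to\infty$, and let $L=L_n\subseteq\mathcal Z^{kK_n}$ be a nonrandom leaf. Write $N=nP_Z(L)>0$ and $\xi_i=\mathbf 1\{Z_i\in L\}$. The sample moment is

$$\widehat M_L(\theta,\eta)=\frac1N\sum_{i=1}^n\xi_i\,A(X_i)\,g(W_i;\theta,\eta). \tag{3.3}$$

Here $\eta$ is a nuisance parameter with true value $\eta_0$, and $g$ is any integrable function with $E[g(W;\theta,\eta_0)\mid X=x]=m(x;\theta)$. NNR take $g$ to be a function $m(x;\theta,\eta)$ of the covariates alone. The ordinary method of moments takes $g=\rho$. We abbreviate

$$\widehat M_L(\theta)=\widehat M_L(\theta,\eta_0),\qquad M_L(\theta)=E\widehat M_L(\theta)=E[A(X)m(X;\theta)\mid Z\in L].$$

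**ASSUMPTION 1.** *We have $\|A(x)\|\le\lambda$ for all $x$, and $P_Z(\mathcal Z^{kK})=O(1/K)$. For each $K$, the inclusion $\mathcal Z^{kK'}\subseteq\mathcal Z^{kK}$ holds for all large $K'$. There are points $\theta^{kK}\to\theta^*$ in $\Theta$ and numbers $a_K\to0$ such that $\|m(x;\theta^{kK})\|\le Ca_K$ whenever $z\in\mathcal Z^{kK}$.*

**ASSUMPTION 2.** *The function $g(w;\cdot,\eta_0)$ is Lipschitz on $\Theta$, with a constant $B$ that does not depend on $w$.*

**ASSUMPTION 3.** *(a) There are matrices $J_n\to J$, with $J$ nonsingular, and constants $C,\bar\delta>0$ not depending on $n$, such that*

$$\|M_L(\theta)-M_L(\theta^*)-J_n(\theta-\theta^*)\|\le C\|\theta-\theta^*\|^2\quad\text{for }\|\theta-\theta^*\|\le\bar\delta .$$

*(b) For every $\delta>0$, $\ \liminf_n\inf_{\|\theta-\theta^*\|\ge\delta}\|M_L(\theta)\|>0$.*

**ASSUMPTION 4.** *For some $r_n\to\infty$, the estimator $\widehat\eta$ satisfies $\sup_{w,\theta}\|g(w;\theta,\widehat\eta)-g(w;\theta,\eta_0)\|=o_p(1/r_n)$.*

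**ASSUMPTION 5.** *The sampling error $S=\widehat M_L(\theta^*)-M_L(\theta^*)$ satisfies $\sqrt N\,S\xrightarrow{d}\mathcal N(0,\Omega)$, where $\Omega$ may be singular.*

The estimator $\widehat\theta_L\in\Theta$ may be of either of the two kinds that NNR consider:

- **Root:** $\widehat M_L(\widehat\theta_L,\widehat\eta)=o_p(N^{-1/2})$.
- **Minimizer:** $\widehat\theta_L$ minimizes $\|\widehat M_L(\cdot,\widehat\eta)\|$ up to $o_p(N^{-1/2})$, and $\theta^*$ is interior to $\Theta$.

We do not require $\widehat\eta$ to be independent of the sample.

### 3.2 Comparison with the original hypotheses

Assumption 1 is part of NNR's Assumption 1, and Assumption 2 is the Lipschitz hypothesis of their Lemma 2. Assumptions 3(a), 4 and 5 correspond to their assumptions with the same numbers. We adopt two conventions from the proof of their Lemma 2: the bound on the eigenvalues of $A$ is read as a norm bound, and $M_L$ is the mean of $\widehat M_L$.

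We drop NNR's complexity assumption and the rate attached to it, all conditions on the other cells, and the expansion in $\eta$. We impose the linearization and the central limit theorem only at $(\theta^*,\eta_0)$. Their separation condition $b_K\sqrt{n/K}\to\infty$, with $b_K$ decreasing, matters only because it implies $n/K\to\infty$.

The following five conditions are not in their statement, although their proof relies on each.

1. The normalization $\sqrt{n/K}$ requires $KP_Z(L)\to1$. They assume only $P_Z(L)=O(1/K)$.
2. Replacing $\widehat\eta$ by $\eta_0$, as they do, requires $\sqrt N=O(r_n)$.
3. A root must be accurate to $o_p(N^{-1/2})$ rather than $o_p(1)$, and a minimizer needs an interior target.
4. The linearization must be uniform along the leaves. They write a single matrix $J$ but let the bounds depend on $L$.
5. The target must be identified, which they assert in their Section 3.2. Assumption 3(b) formalizes this.

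### 3.3 Uniform control of the empirical moment function

Put $\Lambda=\lambda B$ and $\nu=\sum_i\xi_i$, and define

$$D(\theta)=\widehat M_L(\theta)-M_L(\theta)-S .$$

**LEMMA 1.** *Let $\|A\|\le\lambda$, let Assumption 2 hold, and let $N\ge1$ and $0<\epsilon\le1$. There is a constant $C_0$, depending only on $\Theta$, such that with probability at least $1-C_0N^pe^{-\epsilon^2N/4}$ we have $\nu\le2N$ and*

$$\|D(\theta)\|\le\sqrt p\,\Lambda\left(\epsilon\|\theta-\theta^*\|+\frac4N\right)\quad\text{for all }\theta\in\Theta. \tag{3.4}$$

*Proof:*
Let $U_i$ be i.i.d. scalars with $|U_i|\le\xi_i$. Since $e^v\le1+v+v^2$ for $|v|\le1$, we have $Ee^{sU_i}\le\exp(sEU_i+s^2P_Z(L))$ for $|s|\le1$. Markov's inequality with $s=\pm\epsilon/2$ gives

$$P\Big(\Big|\sum_{i=1}^n(U_i-EU_i)\Big|>\epsilon N\Big)\le2e^{-\epsilon^2N/4}. \tag{3.5}$$

Choose a set $G\subset\Theta$ of $O(N^p)$ points such that every $\theta\in\Theta$ is within $1/N$ of $G$. Apply (3.5) to $U_i=\xi_i$ and, for each $t\in G\setminus\{\theta^*\}$, to each coordinate of

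$$\xi_i\,A(X_i)\,\frac{g(W_i;t,\eta_0)-g(W_i;\theta^*,\eta_0)}{\Lambda\|t-\theta^*\|}.$$

Outside an event of probability at most $2(p|G|+1)e^{-\epsilon^2N/4}$, we obtain $\nu\le2N$ and $\|D(t)\|\le\sqrt p\,\Lambda\epsilon\|t-\theta^*\|$ for all $t\in G$. The function $D$ is then Lipschitz with constant $(\nu/N+1)\Lambda\le3\Lambda$. Rounding $\theta$ to $G$ gives

$$\|D(\theta)\|\le\sqrt p\,\Lambda\epsilon\left(\|\theta-\theta^*\|+\frac1N\right)+\frac{3\Lambda}{N},$$

which implies (3.4).
*Q.E.D.*

When $N\to\infty$, the choice $\epsilon=N^{-1/4}$ proves (2.2).

### 3.4 Consistency and asymptotic normality of the leaf estimate

Assumption 1 gives no rate for $\theta^{kK}\to\theta^*$. The nesting of the cells supplies one, and this controls the bias.

**LEMMA 2.** *Under Assumptions 1, 2 and 3(a), $\|M_L(\theta^*)\|=O(a_K)$.*

*Proof:*
Since $M_L$ is $\Lambda$-Lipschitz and $L\subseteq\mathcal Z^{kK}$,

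$$\|M_L(\theta^*)\|\le\lambda Ca_K+\Lambda\|\theta^{kK}-\theta^*\|\to0. \tag{3.6}$$

Fix a large $j$. For all large $n$ we have $L\subseteq\mathcal Z^{kj}$, and so $\|M_L(\theta^{kj})\|\le\lambda Ca_j$. Put $\theta=\theta^{kj}$ in Assumption 3(a) and let $n\to\infty$ to get

$$\|J(\theta^{kj}-\theta^*)\|\le\lambda Ca_j+C\|\theta^{kj}-\theta^*\|^2 .$$

Because $J$ is nonsingular and $\theta^{kj}\to\theta^*$, the last term can be absorbed on the left. Hence $\|\theta^{kj}-\theta^*\|=O(a_j)$, and (3.6) gives the claim.
*Q.E.D.*

**THEOREM 1.** *Let Assumptions 1–5 hold, with $N\to\infty$ and $a_K\sqrt{n/K}\to0$. Let $\widehat\theta_L$ be a root or a minimizer in the sense of Section 3.1. Then*

$$\widehat\theta_L-\theta^*=-J^{-1}S+o_p\big(N^{-1/2}+r_n^{-1}\big). \tag{3.7}$$

*If $\sqrt N=O(r_n)$, then $\sqrt N(\widehat\theta_L-\theta^*)\xrightarrow{d}\mathcal N(0,J^{-1}\Omega J^{-1\prime})$. If in addition $KP_Z(L)\to1$, then*

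$$\sqrt{\frac nK}\,\big(\widehat\theta_L-\theta^*\big)\xrightarrow{d}\mathcal N\big(0,\,J^{-1}\Omega J^{-1\prime}\big).$$

*Assumption 3(b) may be replaced by the hypothesis $\widehat\theta_L\xrightarrow{p}\theta^*$.*

*Proof:*
Put $h=N^{-1/2}+r_n^{-1}$. Assumption 5 gives $S=O_p(h)$. Since $N=O(n/K)$, Lemma 2 gives $M_L(\theta^*)=o(h)$. Since $E\nu=N$, Assumption 4 shows that replacing $\widehat\eta$ by $\eta_0$ changes $\widehat M_L$ by $o_p(h)$, uniformly in $\theta$. By (2.2), every random sequence $T\in\Theta$ therefore satisfies

$$\widehat M_L(T,\widehat\eta)=S+M_L(T)+o_p(\|T-\theta^*\|+h). \tag{3.8}$$

If $T\xrightarrow{p}\theta^*$, Assumption 3(a) turns this into

$$\widehat M_L(T,\widehat\eta)=S+J(T-\theta^*)+o_p(\|T-\theta^*\|+h). \tag{3.9}$$

First, $\widehat M_L(\widehat\theta_L,\widehat\eta)=o_p(h)$. For a root this holds by definition. For a minimizer, compare with $T=\theta^*-J^{-1}S$. This point lies in $\Theta$ with probability tending to one, and (3.9) gives $\widehat M_L(T,\widehat\eta)=o_p(h)$.

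Next, $\Theta$ is bounded, so (3.8) with $T=\widehat\theta_L$ gives $M_L(\widehat\theta_L)=o_p(1)$. Assumption 3(b), used only here, yields $\widehat\theta_L\xrightarrow{p}\theta^*$.

Finally, put $\Delta=\widehat\theta_L-\theta^*+J^{-1}S$. Then (3.9) with $T=\widehat\theta_L$ reads $J\Delta=o_p(\|\Delta\|+h)$. Since $J$ is nonsingular, $\Delta=o_p(h)$, which is (3.7). The two limits follow from Assumption 5 and Slutsky's lemma.
*Q.E.D.*

NNR's tree returns a null label when the minimized moment exceeds a threshold. The proof shows that this happens with vanishing probability whenever the threshold is at least a positive constant times $h$.

### 3.5 Extensions

Nothing in this subsection is needed for Theorem 1. The first extension admits unbounded regressors.

**COROLLARY 1.** *Theorem 1 remains true if the constant in Assumption 2 is replaced by a function $B(w)$ such that $\beta(\tau)=\sup_nE[B(W)\mathbf 1\{B(W)>\tau\}\mid Z\in L_n]\to0$ as $\tau\to\infty$.*

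*Proof:*
The functions $M_L$ are still uniformly Lipschitz, so Lemma 2 holds and only (2.2) needs checking. Split $g$ according to whether $B(w)\le\tau$. Lemma 1 gives (2.2) for the first part. The second part contributes at most $V\|\theta-\theta^*\|$ to $\|D(\theta)\|$, where

$$V=\frac{\lambda}{N}\sum_i\xi_iB(W_i)\mathbf 1\{B(W_i)>\tau\}+\lambda\beta(\tau).$$

Since $EV\le2\lambda\beta(\tau)$, we may apply Markov's inequality and let $\tau\to\infty$.
*Q.E.D.*

NNR also interpret their theorem as a statement about all leaves at once. That requires hypotheses that are uniform over leaves, such as the following.

**COROLLARY 2.** *Consider at most $n$ nonrandom leaves $L$ with targets $\theta_L\in\Theta$, and suppose $\underline N=\min_LnP_Z(L)$ satisfies $\underline N/\log n\to\infty$. Let $\|A\|\le\lambda$ and let Assumptions 2 and 4 hold. Suppose there are constants $c,C>0$ such that, for all $L$, all $\theta$, and all $w$ with $z\in L$,*

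$$\|M_L(\theta)-M_L(\theta_L)\|\ge c\|\theta-\theta_L\|,\qquad\|M_L(\theta_L)\|\le Ca_K,\qquad\|g(w;\theta_L,\eta_0)\|\le C.$$

*Then exact minimizers satisfy $\max_L\|\widehat\theta_L-\theta_L\|=O_p\big(\sqrt{\log n/\underline N}+a_K+r_n^{-1}\big)$.*

*Proof:*
Take $\epsilon^2=4(p+2)\log n/\underline N$. In each leaf apply Lemma 1 with $\theta_L$ in place of $\theta^*$, and apply (3.5) to the coordinates of $\xi_iA(X_i)g(W_i;\theta_L,\eta_0)/(\lambda C)$. The total failure probability is $O(1/n)$. Outside the failure event, uniformly in $L$ and $\theta$, we have $\|\widehat M_L(\theta_L)\|=O(\epsilon+a_K)$ and

$$\|\widehat M_L(\theta)-\widehat M_L(\theta_L)\|\ge(c-O(\epsilon))\|\theta-\theta_L\|-O(1/\underline N).$$

Every leaf also has $\nu\le2N$, so Assumption 4 gives $\|\widehat M_L(\widehat\theta_L)\|\le\|\widehat M_L(\theta_L)\|+o_p(1/r_n)$ uniformly in $L$. Put $\theta=\widehat\theta_L$ in the display.
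*Q.E.D.*

## 4 The Role of the Hypotheses

### 4.1 The printed statement

**PROPOSITION 1.** *If $g(w;\theta,\eta_0)=m(x;\theta)$ and Assumptions 1 and 2 hold, then $E\|\sqrt N\,S\|^2\to0$.*

*Proof:*
For $z\in L$ we have $\|m(x;\theta^*)\|\le\kappa_n$, where $\kappa_n=Ca_K+B\|\theta^{kK}-\theta^*\|\to0$. By independence,

$$E\|\sqrt N\,S\|^2\le N^{-1}\,nP_Z(L)\,\lambda^2\kappa_n^2=\lambda^2\kappa_n^2 .$$

*Q.E.D.*

All hypotheses of Proposition 1 are among those of NNR's Theorem 1. In particular, $a_K\to0$ follows from their two rate conditions. But their Assumption 5 requires a normal limit with positive definite variance at every $(\theta,\eta)$, including $(\theta^*,\eta_0)$. Proposition 1 rules this out for any nonrandom centering.

No model therefore satisfies the printed hypotheses, and the printed implication holds vacuously. The cause is that averaging the conditional mean $m$ removes the noise in the outcomes. One can repair this by allowing $\Omega=0$ or by averaging a function of the whole observation. Theorem 1 covers both repairs.

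### 4.2 The five conditions cannot be dropped

Let $Z$ be uniform on $(0,1)$ and $Y$ an independent standard normal. Take $A=1$, $\Theta=[-1,1]$, $g=\theta-Y+\eta$, and $\widehat\eta=\eta_0=0$. Let $K=\lfloor\sqrt n\rfloor$ and $L=\mathcal Z^{kK}=(0,1/K)$. Then $\theta^{kK}=\theta^*=0$, $a_K=0$, and $J=\Omega=1$. With probability tending to one the estimator is the leaf mean $\bar Y$, and $\sqrt N\,\bar Y\xrightarrow{d}\mathcal N(0,1)$.

Each modification below violates one condition of Section 3.2 and preserves the other hypotheses of Theorem 1. The descriptions of the estimators hold with probability tending to one.

1. *Leaf mass.* With $L=(0,1/(2K))$, the limit of $\sqrt{n/K}\,\bar Y$ has variance $2$ rather than $1$.

2. *Nuisance rate.* Given any $r_n\to\infty$ with $r_n=o(\sqrt N)$, let $\widehat\eta=(r_n\sqrt N)^{-1/2}$. Assumption 4 holds, but the root is $\bar Y-\widehat\eta$, and $\sqrt N\,\widehat\eta\to\infty$.

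3. *Estimator.* The point $\bar Y+N^{-1/4}$ solves the moment equation up to $o_p(1)$, yet diverges after scaling by $\sqrt N$. With $\Theta=[0,1]$, the minimizer is $\max\{\bar Y,0\}$, whose limit is not normal.

4. *Uniformity.* Let $g=\theta+Z\tanh(\theta/Z)-Y$. We have $|z\tanh(\theta/z)-\theta|\le\min\{|\theta|,|\theta|^3/z^2\}$, and the right side integrates over $z>0$ to $2\theta^2$. So Assumption 3(a) holds with $J_n=2$, but with the leaf-dependent constant $C=2K$. The root is $\bar Y+O(1/K)$ and $\sqrt N/K\to0$, so the limiting variance is $1$ rather than $1/4$.

5. *Identification.* Regard $\mathbb R^2$ as $\mathbb C$. Let $Y$ be bivariate standard normal, $g=e^\theta-1-Y$, and $\Theta=[-1,1]\times[-1,7]$. The Jacobian is nonsingular everywhere, but $\log(1+\bar Y)+2\pi i$ is an exact root that does not converge to $0$.

## 5 Conclusion

For Lipschitz moments, the limit distribution in a moment-tree leaf follows from a law of large numbers for difference quotients on a single grid. Under the five conditions of Section 3.2, this gives NNR's conclusion without their complexity assumption and for any leaf whose expected sample size diverges.

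Our results take the partition as given. They do not show that the splitting algorithm places leaves inside the cells, and they do not give the distribution of the forest average. NNR discuss both questions separately from their Theorem 1.
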